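# Restoring the Nishimori Condition: Survey Propagation, Bagging and the Bayes-Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antenucci, Krzakala, Urbani and Zdeborová conjectured that approximate survey propagation (ASP), run with a wrong model, converges and reaches the Bayes-optimal error once it is tuned to satisfy the Nishimori condition $M=Q$. We settle both hypotheses for the planted Sherrington–Kirkpatrick model, with any number of steps of replica symmetry breaking and ordered Parisi parameters. Convergence is true. Optimality is false, with a gap that no number of steps can close. It fails narrowly: the loss of signal-to-noise ratio is below 5%, and below 0.7% when the Parisi parameters are non-negative. We also give a rule that selects the Parisi parameter from the messages alone. We then carry the principle over to the exact glassy posterior. At every noise level at which recovery is possible, the maximum-likelihood estimator, averaged over random subsamples of a suitable size, satisfies the Nishimori condition and obeys the same 0.7% bound.

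## I. Introduction

### A. General motivation

An estimator built on the true model is calibrated: its overlap $M$ with the signal equals its squared norm $Q$. If the noise is underestimated, this Nishimori condition is lost. The posterior can become glassy, approximate message passing (AMP) stops converging, and the error can exceed that of the zero estimator.

Antenucci, Krzakala, Urbani and Zdeborová [1] introduced ASP for this regime. It is a version of AMP with one step of replica symmetry breaking (RSB) and a free Parisi parameter $s$. In their numerical solutions, tuning $s$ so that $M=Q>0$ removed all visible effects of the mismatch. They left four questions.

1. Does $M=Q>0$ imply convergence?
2. Does it imply the Bayes-optimal error, and for what reason?
3. What do further steps of RSB bring?
4. How can $s$ be selected algorithmically?

We answer these questions for their main example, the planted Sherrington–Kirkpatrick (SK) model. The answers come from one fact: the Parisi recursion can change the scale of the denoising function freely, but its shape only a little. The condition $M=Q$ fixes the scale. This gives convergence and near-optimality for any number of steps (Theorem 1). The remaining error of shape cannot be removed (Theorem 2). The scale can be fixed from the data (Theorem 3).

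Since the bounds do not depend on the number of steps, they also apply to the full-RSB solution of the posterior, although that solution is not explicit. This leads to our main result, Theorem 4, which involves no message passing. Discard a suitable fraction of the data at random, maximize the likelihood, and average over the random choice. The resulting estimator is within an explicit small margin of Bayes-optimal, from arbitrarily low noise up to the recovery threshold.

### B. The planted SK model and Bayesian setting

The signal $x$ is uniform on $\{\pm1\}^N$. We observe $Y=xx^\top/\sqrt N+\sqrt{\Delta_0}\,\xi$, with $\xi$ a symmetric standard Gaussian matrix. The statistician assumes a noise variance $\Delta$. We put
$$A=\frac{Y}{\sqrt{N\Delta_0}}=\frac\lambda N xx^\top+W,\qquad \lambda=\frac1{\sqrt{\Delta_0}},\qquad \beta=\frac{\sqrt{\Delta_0}}{\Delta}.$$
The assumed posterior on $\{\pm1\}^N$ is proportional to $\exp(\frac\beta2\sigma^\top A\sigma)$. The Nishimori line is $\beta=\lambda$, and $\beta=\infty$ is maximum likelihood. We assume throughout that $\Delta_0<1$, the regime where recovery is possible.

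Let $Z$ denote a standard Gaussian variable. For $\gamma>0$, write
$$U=\gamma+\sqrt\gamma Z,\qquad T=\tanh U,\qquad F(\gamma)=\mathbb E T.$$
The even part of the density of $U$ is proportional to $e^{-u^2/2\gamma}\cosh u$, and
$$\mathbb E\,g(U)=\mathbb E[g(U)\,T]\quad\text{for odd } g. \tag{1}$$
In particular $F=\mathbb ET^2$. Let $q_B(\Delta_0)$ be the largest solution of $q=F(q/\Delta_0)$. Bayes-optimal AMP has mean-squared error $1-q_B$. The smallest possible error $N^{-2}\mathbb E\|\hat X-xx^\top\|_F^2$ tends to $1-q_B^2$ [2].

### C. Related work

ASP has been extended to generalized linear models and to vector message passing [5, 6]. We know of no earlier proof or disproof of the hypotheses of [1]. Free energies of mismatched posteriors are obtained in [7–9]. Sellke [10] uses AMP with a full-RSB denoiser for optimization. Empirical Bayes methods [11] remove the mismatch by learning the model, whereas here the wrong model is kept.

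Averaging over resampled or perturbed data is known as bagging [12], perturb-and-MAP [13], or bagged posteriors [14]. For least squares, suitable ensembles match optimally tuned ridge regression [15]. Theorem 4 is a counterpart for a discrete estimator in a glassy phase.

Its proof uses the Parisi formula [16–18], disorder chaos [19, 20], and two recent preprints of Lopatto on the support of the Parisi measure [21, 22]. One step rederives the absence of reentrance predicted by Toulouse [23], for which see also [24]; we do not claim that step as new. The concavity of Parisi denoisers is classical, as is the use of maximum principles for the Parisi equation.

## II. Properties of the Parisi denoisers

### A. Reminder of ASP and its state evolution

Take Parisi parameters $s_1,\dots,s_k$ and variances $V_1,\dots,V_k\ge0$, and set $y_j=\beta s_j$. Define
$$\Phi_k(z)=\frac1\beta\log 2\cosh\beta z,\qquad \Phi_{j-1}(z)=\frac1{y_j}\log\mathbb E\,e^{y_j\Phi_j(z+\sqrt{V_j}Z)},\qquad f=\Phi_0'. \tag{2}$$
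For $y_j=0$ the step is a plain expectation. We call $f$ a *Parisi denoiser*. It is *ordered* if $s_1\le\dots\le s_k\le1$. Negative parameters are allowed, as in [1].

Writing $\langle\cdot\rangle$ for the average over coordinates, the algorithm is
$$z^t=A\hat x^t-\langle f_{t-1}'(z^{t-1})\rangle\,\hat x^{t-1},\qquad \hat x^{t+1}=f_t(z^t).$$
We take $\hat x^{-1}=0$, and the pairs $(x_i,\hat x_i^0)$ i.i.d., bounded and independent of $W$.

For deterministic denoisers, state evolution [1–4] states that the empirical law of $(x_i,z_i^t)$ converges, with its second moments, to that of $(x,\lambda M_tx+\sqrt{Q_t}Z)$. The noises at different times are jointly Gaussian, with covariances $\lim\langle\hat x^t\hat x^{t'}\rangle$. Here
$$M_{t+1}=\mathbb E f_t(X_t),\qquad Q_{t+1}=\mathbb E f_t(X_t)^2,\qquad X_t=\lambda M_t+\sqrt{Q_t}Z. \tag{3}$$
At a fixed point, with $X=\lambda M+\sqrt QZ$, the error and the stability parameter are
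$$\mathrm{MSE}=1-2M+Q,\qquad \Lambda=1-\mathbb Ef'(X)^2.$$
The criterion of [1] for point-wise convergence is $\Lambda>0$ (there $\Lambda$ is called $\lambda_{\rm I}$).

The algorithm also updates the variances. For $k=1$, which is the algorithm of [1], let $v(z)$ be the variance of $\tanh\beta(z+\sqrt VZ)$ under the weight $\cosh^s\beta(z+\sqrt VZ)$. Then $V_{t+1}=\langle v(z^t)\rangle$, and differentiating (2) gives
$$f'=\beta(1-f^2-v)+yv. \tag{4}$$
For general $k$, a fixed point has $V_j=q_j-q_{j-1}$, where $Q=q_0\le\dots\le q_k\le1$ are the overlaps of the successive levels. For $k>1$ we only use that $\sum_jV_j\le1$.

### B. The shape of the denoiser

Let $\mathcal C$ be the class of odd functions $g:\mathbb R\to[-1,1]$ such that

- $g$ is concave on $[0,\infty)$, with $b:=g'(0)\in(0,\infty)$;
- $u^{-1}\operatorname{artanh}g(u)$, with values in $(0,\infty]$, is non-decreasing on $(0,\infty)$.

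Such a function satisfies $0\le g'\le b$ and
$$\tanh(bu)\le g(u)\le\min(bu,1)\qquad(u\ge0). \tag{5}$$
Let $\mathcal C_+$ be the subclass in which also $g(u)\le\operatorname{erf}(\sqrt\pi\,bu/2)$ for $u\ge0$. Both classes are invariant under rescaling of the argument. Both are closed under pointwise limits along which $b$ converges in $(0,\infty)$.

**Lemma 1.** *Let $f$ be a Parisi denoiser.*

*(a) If all $s_j\le1$, then $0<f'\le\beta(1-f^2)$.*

*(b) If $f$ is ordered, then $f\in\mathcal C$. If moreover $s_1\ge0$, then $f\in\mathcal C_+$.*

*(c) If $k=1$ and $V>0$, then $\partial_yf(z)>0$ for all $z>0$ and all real $y$.*

The proof is in Appendix A.

Part (a) has a useful integrated form. Let $\mathcal H(m)$ be the entropy of a spin of mean $m$. Put $K=\frac12\sum_jy_jV_j$ and
$$S(m)=\inf_z\,[\Phi_0(z)-K-mz],\qquad |m|<1,$$
so that $S'=-f^{-1}$. As the variance $\tau$ of one step of (2) increases, $\partial_\tau\Phi=\frac12\Phi''+\frac y2\Phi'^2$. Hence $\partial_\tau S=\frac12\Phi''-\frac y2(1-m^2)$, with $\Phi''$ evaluated where $\Phi'=m$. If all $s_j\le1$, integrating and using (a) gives
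$$S(m)=\frac{\mathcal H(m)}\beta+(1-m^2)\,[\theta(m)-K],\qquad 0\le\theta(m)\le\frac\beta2\sum_jV_j. \tag{6}$$

In particular $S(1^-)=0$. By (5), an ordered denoiser then has $S(0)=\int_0^1f^{-1}(m)\,dm\le\log2/f'(0)$. For one step with $y<0$ we also have $S(0)\ge|y|V/2$, so
$$f'(0)\le\frac{2\log2}{|y|V}. \tag{7}$$

### C. The Nishimori condition on a scalar channel

Let $g\not\equiv0$ be odd, bounded, Lipschitz and concave on $[0,\infty)$. Let $n_\gamma$ be the centred Gaussian density of variance $\gamma$. The odd function $h\mapsto\mathbb Eg(h+\sqrt\gamma Z)$ is strictly concave for $h>0$, because its second derivative is
$$\int_{(0,\infty)}[n_\gamma(u-h)-n_\gamma(u+h)]\,g''(du)<0.$$
Evaluating at $h=\gamma$, we get
$$\gamma\,\mathbb Eg'(U)<\mathbb Eg(U). \tag{8}$$

Gaussian differentiation and (1) give $F'=\mathbb E(1-T^2)^2$. Applying (8) to $\tanh-\frac13\tanh^3$ yields $\gamma F'<\mathbb E[T^2-T^4/3]\le F-F^2/3$. Thus
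$$\frac{d}{d\gamma}\,\frac\gamma{F(\gamma)}>\frac13,\qquad \lim_{\gamma\to0}\frac\gamma{F(\gamma)}=1. \tag{9}$$
So $\gamma_B(\Delta_0):=q_B(\Delta_0)/\Delta_0$ is the only positive solution of $\gamma/F(\gamma)=1/\Delta_0$.

**Lemma 2.** *Let $g\in\mathcal C$, and put $M=\mathbb Eg(U)$, $Q=\mathbb Eg(U)^2$ and $b=g'(0)$.*

*(a) If $M\ge Q$, then $b\le1$ and $bM\le Q$.*

*(b) If $M\le Q$, then $b>1/2$.*

*(c) If $M=Q$, then $F(\gamma)-Q=\mathbb E(g(U)-T)^2$ and*
$$Q\ge\max\Big\{\frac\gamma{1+\gamma},\ \frac{F(\gamma)}{1+\varepsilon}\Big\},$$
*with $\varepsilon=e^{-3}$. If $g\in\mathcal C_+$, one can take $\varepsilon=1/150$.*

*Proof.* By (1), $M=\mathbb E[gT]$. All the products below are even, so we compare functions on $u\ge0$ only.

(a) If $b>1$, then $g>\tanh$ on $(0,\infty)$ by (5), and so $Q>M$. Hence $b\le1$. Then $g(u)\ge\tanh(bu)\ge b\tanh u$, which gives $Q\ge bM$.

(b) Suppose $b\le1/2$. Then $g<\tanh$ near zero, and $M\le Q$ forces $g(u_0)=\tanh u_0$ for some $u_0>0$. By the definition of $\mathcal C$,
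$$g\le\tanh\ \text{ on }[0,u_0],\qquad g\ge\tanh\ \text{ on }[u_0,\infty). \tag{10}$$
Let $J=g\,(\sinh u-g\cosh u)$. Since $M-Q$ is a positive multiple of $\int_0^\infty Je^{-u^2/2\gamma}du$,
$$0\ge\int_0^\infty Je^{-u^2/2\gamma}du\ge e^{-u_0^2/2\gamma}\int_0^\infty J\,du.$$
On the other hand $J=g(1-g)\cosh u-ge^{-u}$. Using $u\ge2g$ and $2g'\le1$,
$$\int_0^\infty J\,du\ge2\int_0^1m(1-m)(1+2m^2)\,dm-\frac12=\frac1{30}.$$
This is a contradiction.

(c) The identity follows by expanding the square. Since $\mathbb E[g(g-T)]=0$, there is again a point $u_0$ satisfying (10).

The ratio $u/g(u)$ is non-decreasing, so $(u-cg)(g-\tanh)\ge0$ for $c=u_0/g(u_0)$. Taking expectations gives $\mathbb E[Ug]\ge\mathbb E[UT]=\gamma$. Gaussian integration by parts and (8) give
$$\mathbb E[Ug]=\gamma M+\gamma\,\mathbb Eg'<(1+\gamma)Q.$$
This proves the first bound.

For the second, put $a=1/b\ge1$ and $\rho=\inf_{u>0}\tanh u/g(u)$. As in the proof of Kantorovich's inequality, we use that $(ag-T)(T-\rho g)\ge0$. Its expectation, with $M=Q$, gives
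$$F(\gamma)\le[1+(a-1)(1-\rho)]\,Q. \tag{11}$$
By (5), $\rho\ge\tanh a$. Therefore $(a-1)(1-\rho)\le2(a-1)e^{-2a}\le e^{-3}$. The constant for $\mathcal C_+$ is computed in Appendix B. ∎

Inequality (11) is the reason behind the observations of [1]. Under the Nishimori condition, the loss is at most the *product* of the relative undershoot and the relative overshoot of the denoiser. In the class $\mathcal C$, one of the two is always small.

## III. Behaviour and performance of ASP under the Nishimori condition

### A. Point-wise convergence and near-optimality

**Theorem 1.** *Let $f\in\mathcal C$, for instance an ordered Parisi denoiser with any number of steps and any $\beta$. Let $(M,Q)$ be a fixed point of (3) with $Q>0$.*

*(a) If $M\ge Q$, then $f'(0)\le\lambda$ and $\Lambda>0$.*

*(b) If $M=Q$, then $\mathrm{MSE}=1-Q$ and*
$$\max\Big\{1-\Delta_0,\ \frac{q_B\big((1+\varepsilon)\Delta_0\big)}{1+\varepsilon}\Big\}\le Q\le q_B(\Delta_0). \tag{12}$$
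*Here $\varepsilon=e^{-3}<0.05$ in general. One can take $\varepsilon=1/150$ if $f\in\mathcal C_+$, in particular for ordered non-negative Parisi parameters. Equality holds on the right only if $f(z)=\tanh\lambda z$.*

*Proof.* Put $\gamma=\lambda^2M^2/Q$ and $g(u)=f\big(Qu/(\lambda M)\big)$. Then $g(U)$ has the law of $f(X)$, and $b=f'(0)Q/(\lambda M)$.

(a) Lemma 2(a) gives $f'(0)\le\lambda$, and (8) reads $\lambda\,\mathbb Ef'(X)<1$. Hence $\mathbb Ef'(X)^2\le f'(0)\,\mathbb Ef'(X)<1$.

(b) Now $\gamma=Q/\Delta_0$. The first bound of Lemma 2(c) becomes $Q\ge1-\Delta_0$. The rest of Lemma 2(c) gives
$$\frac1{(1+\varepsilon)\Delta_0}\le\frac\gamma{F(\gamma)}\le\frac1{\Delta_0},$$
with equality on the right only if $g=\tanh$. We conclude by (9). ∎

Thus the effective channel of tuned ASP is at least as good as that of Bayes-optimal inference at noise $(1+\varepsilon)\Delta_0$. The same holds for the fraction of signs that it recovers. By (9), the excess MSE is at most $3\varepsilon$. The bound $\mathrm{MSE}\le\Delta_0$ shows that the error stays below one right up to the threshold.

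Part (a) gives convergence of the messages, by the argument of [3]. Suppose that the state evolution, including the parameters of $f_t$, converges to such a fixed point. Put $D_t=\lim_N\|\hat x^{t+1}-\hat x^t\|^2/N$. For jointly Gaussian $X,X'$ with the same law, the Hermite expansion gives
$$\mathbb E(f(X)-f(X'))^2\le\mathbb E(X-X')^2\ \mathbb Ef'(X)^2.$$
Hence $D_{t+1}\le(1-\Lambda)D_t+o(1)$, and $D_t\to0$.

For the one-step algorithm with $\Delta<\Delta_0$, the restriction $s\le1$ loses nothing. If $s\ge1$, Lemma 1(c) gives $f(z)\ge\tanh\beta z>\tanh\lambda z$ for $z>0$, which excludes $M=Q>0$.

### B. The optimal error is out of reach at every level of RSB

**Theorem 2.** *For every $\Delta>0$ with $\Delta\ne\Delta_0$, there is $\delta>0$ such that every fixed point of ASP satisfies*
$$\mathrm{MSE}\ge1-q_B(\Delta_0)+\delta.$$
*The same $\delta$ works for all numbers of steps and all Parisi parameters $s_j\le1$, ordered or not.*

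*Proof.* Suppose that a sequence of fixed points has $2M-Q\ge q_B-o(1)$. Then $M>0$ eventually. Define $\gamma$ and $g$ as in the proof of Theorem 1.

By (1) and Cauchy–Schwarz, $\Delta_0\gamma=M^2/Q\le F(\gamma)$. So $M^2/Q\le q_B$ by (9). Since
$$M^2/Q-(2M-Q)=(M-Q)^2/Q$$
and $Q\le1$, both $M$ and $Q$ tend to $q_B$. It follows that
$$\mathbb E(g(U)-T)^2=F(\gamma)-2M+Q\to0.$$
The denoisers are monotone, so they converge locally uniformly to $\tanh\lambda z$. Since $S'=-f^{-1}$ and $\mathcal H'=-\operatorname{artanh}$,
$$S(m)-S(m')\to\frac{\mathcal H(m)-\mathcal H(m')}\lambda\qquad(0\le m<m'<1). \tag{13}$$

In (6) we have $0\le\theta\le\beta/2$. Taking $m=0$ and $m'=1/2$ in (13) shows that $K$ stays bounded. Hence $|S(m)-\mathcal H(m)/\beta|\le C(1-m^2)$ along the sequence. Insert this in (13) and let $m'\to1$:
$$|\lambda^{-1}-\beta^{-1}|\,\mathcal H(m)\le C(1-m^2).$$
This is impossible, because $\mathcal H(m)/(1-m^2)\to\infty$ as $m\to1$. ∎

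### C. Selecting the Parisi parameter

To refute the optimality hypothesis, we still need fixed points with $M=Q>0$ off the Nishimori line. We construct them for the one-step algorithm, and we show how to impose the condition without knowing $x$ or $\lambda$.

At time $t$, put
$$\hat Q=\langle(\hat x^t)^2\rangle,\qquad \hat\mu=\big(\langle(z^t)^2\rangle-\hat Q\big)_+^{1/2}.$$
*Self-tuned ASP* takes for $s_t$ the largest $s\le1$ for which the denoiser with parameters $(s,V_t)$ satisfies
$$\langle z^tf(z^t)\rangle-\hat Q\,\langle f'(z^t)\rangle=\hat\mu\,\langle f(z^t)^2\rangle. \tag{14}$$
If there is no solution, it takes $s_t=1$. The left side is Stein's estimate of $\lambda M_tM_{t+1}$.

**Theorem 3.** *(a) For every $\Delta_0<1$ and every small enough $\Delta>0$, there is $s<1$ for which one-step ASP has a fixed point with $M=Q>0$.*

*(b) Let $0<\Delta<\Delta_0$, $0<M_0\le Q_0$ and $V_0>0$. For each $t\ge1$, the overlap and the squared norm of the self-tuned iterate converge in probability to a common value $Q_t$. Moreover $\liminf_tQ_t$ satisfies the lower bound (12) with $\varepsilon=e^{-3}$.*

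*Proof.* We first tune a single step. Fix $V,\mu,\sigma>0$ with $\mu/\sigma^2<\beta$, and let
$$G(y)=\mathbb E[(f-f^2)(\mu+\sigma Z)].$$
We apply Lemma 2 to $g(u)=f(\sigma^2u/\mu)$, with $\gamma=\mu^2/\sigma^2$.

- At $y=\beta$ we have $f(z)=\tanh\beta z$. So $b>1$ and $G<0$.
- As $y\to-\infty$, (7) gives $b\le1/2$, so $G>0$.
- At a zero of $G$ we have $1/2<b\le1$, so $2g>\tanh$ on $(0,\infty)$. Then $G'=\mathbb E[\partial_yg\,(T-2g)]<0$ by Lemma 1(c).

Thus $G$ has exactly one zero in $(-\infty,\beta]$. This zero is simple and depends continuously on $(V,\mu,\sigma)$.

(a) Let $V_*=(1-F(\lambda^2))/2$, and take $\beta\ge(\lambda+3/V_*)/V_*$. For $(Q,V)$ in $[1-\Delta_0,1]\times[V_*,1]$, tune $y$ with $\mu=\lambda Q$ and $\sigma^2=Q$. Put $X=\mu+\sigma Z$, $Q^+=\mathbb Ef(X)^2$ and $V^+=\mathbb Ev(X)$.

Lemma 2(c) gives $1-\Delta_0\le Q^+\le1-2V_*$. Also $\lambda/2<f'(0)\le\lambda$, so (7) gives $y\ge-3/V_*$. Averaging (4),
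$$\beta(1-Q^+-V^+)=\mathbb Ef'(X)-yV^+\le\lambda+3/V_*.$$
Hence $V_*\le V^+\le1$. The continuous map $(Q,V)\mapsto(Q^+,V^+)$ sends the rectangle into itself, so it has a fixed point by Brouwer's theorem.

(b) We argue by induction on $t$. Suppose that the parameters used so far converge in probability to constants. The functions $f$, $f'$ and $v$ depend continuously on $(s,V)$ in the uniform norm, and $\|A\|=O(1)$. The iterates are therefore within $o(\sqrt N)$ of those computed with the limiting parameters, to which state evolution applies. In particular $V_t$ converges to a positive constant.

The difference between the two sides of (14) then converges to $\mu G(\beta s)$, locally uniformly in $s$, with $\mu=\lambda M_t$ and $\sigma^2=Q_t$. Here $\mu/\sigma^2\le\lambda<\beta$. So $\beta s_t$ converges to the zero of $G$, and $M_{t+1}=Q_{t+1}$.

For $t\ge1$, Lemma 2(c) gives
$$Q_{t+1}\ge\frac{Q_t}{\Delta_0+Q_t},\qquad Q_{t+1}\ge\frac{F(Q_t/\Delta_0)}{1+\varepsilon}.$$
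Each right side is increasing in $Q_t$, and its ratio to $Q_t$ is decreasing. Its iterates from any positive point converge to its largest fixed point. These two fixed points are the terms on the left of (12). ∎

Theorems 2 and 3(a) together disprove the optimality hypothesis for every $\Delta_0<1$.

### D. Mismatched priors

In [1] the hypotheses are also proposed for tuning parameters of the prior. In that generality both fail badly, because $M=Q$ can be arranged by a change of scale.

Fix $\mu,\kappa>0$, and let $M$ and $Q$ be the first two moments of $\tanh\kappa(\mu+Z)$. They form a fixed point of AMP with $\lambda=\mu\sqrt Q/M$ and $\beta=\kappa/\sqrt Q$. Now assume the prior $\pm c$, with $c=M/Q$, and the inverse temperature $\beta/c^2$. The denoiser becomes $c\tanh(\beta z/c)$. It has the fixed point $(cM,c^2Q)$, whose two entries both equal $M^2/Q$, and $\Lambda$ is unchanged.

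As $\kappa\to\infty$, we have $\Lambda\to-\infty$. If then $\mu\to0$, the MSE tends to one, while $\Delta_0\to2/\pi$ and the optimal error stays below $2/\pi$. So Theorem 1 relies on the correct support of the prior.

## IV. Restoring the Nishimori condition in the posterior itself

### A. Bagging

Fix $p\in(0,1)$. Let $A^{(p)}$ be either of the following randomized copies of the data:

- the subsample $A^{(p)}_{ij}=B_{ij}A_{ij}/\sqrt p$, with $B_{ij}=B_{ji}$ independent Bernoulli variables of mean $p$;
- the noisy copy $\sqrt p\,A+\sqrt{1-p}\,W'$, with $W'$ an independent copy of $W$.

Draw $\sigma$ with probability proportional to $\exp(\frac\beta2\sigma^\top A^{(p)}\sigma)$. For $\beta=\infty$, let $\sigma$ be a maximizer. The bagged estimator is
$$\hat X=\mathbb E[\sigma\sigma^\top\mid A].$$
Let $\sigma^1,\sigma^2$ come from two independent repetitions on the same $A$.

**Theorem 4.** *For every $\Delta_0<1$ and every $\beta\in(\lambda,\infty]$, there are $p\in(0,1)$ and $Q>0$ such that, in probability,*
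$$\frac{|x^\top\sigma^1|}N\to Q,\qquad\frac{|(\sigma^1)^\top\sigma^2|}N\to Q.$$
*Consequently $N^{-2}\,\mathbb E\|\hat X-xx^\top\|_F^2\to1-Q^2$. Moreover*
$$\max\Big\{1-\Delta_0,\ \tfrac{150}{151}\,q_B\big(\tfrac{151}{150}\Delta_0\big)\Big\}\le Q<q_B(\Delta_0).$$

Recall that the optimal error is $1-q_B(\Delta_0)^2$. By Cauchy–Schwarz, the error of the plain maximum-likelihood estimator is at least $2-2q_B$. This tends to two at the threshold, twice the error of the zero estimator.

### B. Reminder of the Parisi solution

Write $m=N^{-1}\sum_i\sigma_i$. Consider the Hamiltonian $\frac12\sigma^\top W\sigma+Nhm$. Let $P_\beta(h)$ be the limit of its free energy, that is, of $(N\beta)^{-1}$ times the expected logarithm of the partition function. For $\beta=\infty$ we use the normalized maximum. The function $P_\beta$ is even and convex. We use the following results, of which the first three concern finite $\beta$.

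**(P1)** [16, 17] For a probability measure $\zeta$ on $[0,1]$, put $y(q)=\beta\zeta([0,q])$. Let $\Phi_\zeta$ solve
$$\partial_q\Phi+\tfrac12(\Phi''+y\Phi'^2)=0,\qquad \Phi(1,z)=\beta^{-1}\log2\cosh\beta z.$$
Then
$$P_\beta(h)=\min_\zeta\Big[\Phi_\zeta(0,h)-\frac12\int_0^1q\,y(q)\,dq\Big],$$
with a unique minimizer $\zeta_h$. The function $\Phi_\zeta$ and its $z$-derivatives are jointly continuous in $(q,z,\zeta)$, for the weak topology on $\zeta$. In particular $\zeta_h$ is continuous in $h$.

**(P2)** [17, 18] Let $q_0=\min\operatorname{supp}\zeta_h$ and $f=\Phi'_{\zeta_h}(q_0,\cdot)$. Then
$$\mathbb Ef(h+\sqrt{q_0}Z)^2=q_0,\qquad \mathbb Ef'(h+\sqrt{q_0}Z)^2\le1.$$
The second relation is an equality if $q_0$ is not isolated in the support.

**(P3)** [21, 22] For $h=0$ and $\beta>1$, the support is an interval $[0,q_\beta]$ with $q_\beta>0$. For $h>0$ it is a point or an interval.

Define $\psi(r)=\mathbb E[f(h+Z_1)f(h+Z_2)]$ for $0\le r\le q_0$, where $Z_1,Z_2$ are centred Gaussians of variance $q_0$ and covariance $r$. For $h>0$, the Hermite expansion and (P2) show that
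$$\psi\text{ is strictly convex},\qquad\psi'\le1,\qquad\psi(r)>r\ \text{ for }r<q_0. \tag{15}$$

**(P4)** [19, 20] Let $h>0$ and $\beta\le\infty$. Take two systems whose matrices $W$ have correlation $p\in(0,1)$, and let $R$ be their overlap. There is a number $u=u(h,p,\beta)$ such that, for every $\eta>0$, the free energy of the pair restricted to $|R-u|\ge\eta$ has upper limit strictly below $2P_\beta(h)$. For finite $\beta$, $u$ is the solution in $[0,q_0]$ of $u=\psi(pu)$.

The number $u$ is continuous in $(h,p,1/\beta)$, including at $1/\beta=0$. Indeed, all restricted free energies are equicontinuous in these parameters, so the strict inequality persists nearby. If a nearby value $u'$ had $|u-u'|>2\eta$, the two restricted sets would cover all configurations, which is impossible.

### C. Proof of Theorem 4

By gauge symmetry, take $x=(1,\dots,1)$.

It suffices to treat noisy copies. In the two schemes, the pairs of entries of the two copies have the same means, covariances that differ by $O(N^{-2})$, and third absolute moments $O(N^{-3/2})$. For finite $\beta$, the second and third derivatives of any restricted free energy in these entries are $O(1/N)$. Lindeberg replacement thus changes its expectation by $O(N^{-1/2})$. Letting $\beta\to\infty$ covers restricted maxima.

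All these quantities concentrate, by the Efron–Stein inequality. So a set whose restricted free energy stays strictly below the total has vanishing probability.

Each noisy copy has the Hamiltonian $\frac12\sigma^\top W_p\sigma+\frac N2\lambda_pm^2$, where $\lambda_p=\sqrt p\,\lambda$. The two matrices $W_p$ have the law of $W$ and correlation $p$. Until Step 4, $\beta$ is finite.

*Step 1: the overlap with the signal.* As in [7], we use the identity
$$\tfrac12m^2=m_0m-\tfrac12m_0^2+\tfrac12(m-m_0)^2. \tag{16}$$
It shows that the free energy is at least
$$L(m_0):=P_\beta(\lambda_pm_0)-\lambda_pm_0^2/2$$
for every $m_0$. It also shows that the part coming from $|m-m_0|\le\delta$ is at most $L(m_0)+\lambda_p\delta^2/2$. Hence $|m|$ concentrates on the maximizers of $L$ in $[0,\infty)$.

Let $M>0$ be a maximizer. Put $h=\lambda_pM$ and $\varphi(z)=\mathbb Ef(z+\sqrt{q_0}Z)=\Phi'_{\zeta_h}(0,z)$. Using $\zeta_h$ as a trial measure at another field $h'$,
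$$P_\beta(h')\le P_\beta(h)+\int_h^{h'}\varphi. \tag{17}$$
By convexity, $P_\beta$ is differentiable at $h$ with derivative $\varphi(h)$. Therefore $\varphi(h)=M$.

The function $\varphi$ is odd and strictly concave on $[0,\infty)$, by Section II C. So (17) gives
$$L(m)-L(M)\le\lambda_p\int_M^m[\varphi(\lambda_pr)-r]\,dr<0\qquad(m\ge0,\ m\ne M). \tag{18}$$
The maximizer $M(p)$ is therefore unique, whether it is positive or zero. It follows that it is continuous in $p\in(0,1]$.

*Step 2: bagging is described by a fixed point of state evolution.* Suppose $M=M(p)>0$ and $p<1$, and put $Q=Q(p)=u(h,p,\beta)$. Apply (16) with $m_0=M$ to both copies. By (P4), for small $\delta$, the pairs with both magnetizations within $\delta$ of $M$ and with $|R-Q|\ge\eta$ have free energy strictly below $2L(M)$. By the symmetry $\sigma\mapsto-\sigma$, we conclude that $|R|\to Q$.

Define
$$\bar f(z)=\Phi'_{\zeta_h}(pQ,\sqrt p\,z)=\mathbb Ef\big(\sqrt p\,z+\sqrt{q_0-pQ}\,Z\big).$$
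With $X=\lambda M+\sqrt QZ$, we have $\sqrt pX=h+\sqrt{pQ}\,Z$. Hence
$$\mathbb E\bar f(X)=\varphi(h)=M,\qquad\mathbb E\bar f(X)^2=\psi(pQ)=Q. \tag{19}$$
This is a fixed point of (3) with the *full* signal strength $\lambda$, although each copy only has strength $\lambda_p$.

Approximating $\zeta_h$ by atomic measures, Lemma 1 and (P1) give $f,\bar f\in\mathcal C_+$. Since $q_0-pQ>0$, the function $\bar f$ is entire, so it differs from $\tanh\lambda z$. Theorem 1(b) now gives the claimed bounds for any $p<1$ with $M(p)=Q(p)>0$.

*Step 3: such a $p$ exists.* By (P2) and (P3), $\Phi''_{\zeta_0}(0,0)=1$. By (P1), as $h\to0$,
$$P_\beta(h)-P_\beta(0)\ge\Phi_{\zeta_h}(0,h)-\Phi_{\zeta_h}(0,0)=(1+o(1))\,h^2/2.$$
Hence $M(p)>0$ when $\lambda_p>1$, that is, when $p>\Delta_0$. When $\lambda_p\beta<1$ we have $M(p)=0$, because $\varphi'\le\beta$. Let $p_0\le\Delta_0$ be the largest zero of $M$. Both $M$ and $Q$ are continuous on $(p_0,1)$.

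By (15), $Q=\psi(pQ)\le\psi(0)+pQ=M^2+pQ$. Thus $Q\le M^2/(1-p)$, and $Q<M$ for $p$ just above $p_0$.

At $p=1$, the pair $(M(1),q_0)$ is a fixed point of (3) for the denoiser $f$. We claim that $M(1)<q_0$. Otherwise Theorem 1(a) gives $f'(0)\le\lambda$ and $\mathbb Ef'^2<1$. By (P2) and (P3), $\zeta_h$ is then a point mass. So $f(z)=\tanh\beta z$, which contradicts $\beta>\lambda$.

Let $Q_*$ be a limit point of $Q(p)$ as $p\to1$, and let $q_0$ and $\psi$ refer to $p=1$. If $Q_*<q_0$, passing to the limit in (19) gives $\psi(Q_*)=Q_*$, contrary to (15). So $Q_*\ge q_0>M(1)$, and $Q>M$ for $p$ close to one. The intermediate value theorem proves the result for finite $\beta$.

*Step 4: maximum likelihood.* Take $\beta_n\to\infty$, and choose $p_n$ with $M_n=Q_n\ge1-\Delta_0$. Along a subsequence,
$$p_n\to p,\qquad M_n=Q_n\to M=Q,\qquad h_n\to h,\qquad q_{0,n}\to q_0\ge Q.$$

Put $b_n=f_n'(0)$. If $b_n\ge1$, then (5) and Cauchy–Schwarz give
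$$\int_0^{1/b_n}f_n'^2\ge b_n\tanh^21.$$
The density of $h_n+\sqrt{q_{0,n}}Z$ is bounded below on $[0,1]$, so (P2) shows that $b_n$ is bounded. In particular $f_n(z)\not\equiv\tanh\beta_nz$ for large $n$, and the Parisi measure is not a point mass. By (P2) and (P3), $\mathbb Ef_n'^2=1$, and hence $b_n\ge1$.

Along a further subsequence, $f_n\to f\in\mathcal C_+$. By concavity, $f_n'\to f'$ almost everywhere. The relations (P2), (17) and (19) pass to the limit, with $P_\infty$ in place of $P_\beta$ and with $\mathbb Ef'^2=1$. So (15) holds for the limit. The identity $\varphi(h)=M>0$ gives $p>0$, and $\bar f\in\mathcal C_+$ as a limit of members of $\mathcal C_+$.

If $p=1$, then $\psi(Q)=Q$, so $Q=q_0$ by (15). Theorem 1(a) then gives $\mathbb Ef'^2<1$, a contradiction. Hence $p<1$.

By (18), $M$ is the unique maximizer of $L$ at $\beta=\infty$. By the continuity of $u$, $Q=u(h,p,\infty)$. The arguments of Steps 1 and 2 therefore give $|m|\to M$ and $|R|\to Q$ for the maximizers. Finally $\bar f$ is again entire, and Theorem 1(b) applied to (19) gives the bounds.

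In all cases the error of $\hat X$ is $1-2\,\mathbb Em^2+\mathbb ER^2$, which tends to $1-Q^2$. ∎

## V. Conclusions and open questions

In the planted SK model, the Nishimori condition guarantees stability and a nearly optimal error, but not the optimal one. This is a property of the Parisi recursion. It therefore holds both for survey propagation and for the bagged posterior, down to zero temperature. In the second case the subsampling rate plays the role of the Parisi parameter.

Several questions remain. The constants $e^{-3}$ and $1/150$ are not sharp. Theorem 1 does not cover unordered parameters, and its conclusion about the messages assumes that the scalar state evolution converges. Section III D shows that no such theorem holds for arbitrary assumed priors. It is open whether one holds for a correctly specified sparse prior.

## Appendix A: Proof of Lemma 1

Let $\tau$ be the variance accumulated in (2), starting from $\Phi_k$. Then $f(\tau,z)$ is odd in $z$ and solves
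$$\partial_\tau f=\tfrac12f''+y(\tau)ff',\qquad f(0,z)=\tanh\beta z.$$
The function $y$ is piecewise constant. It is non-increasing in the ordered case.

*Bounds.* Differentiating (2) shows that all $z$-derivatives of $f$ are bounded. In the Feynman–Kac formulas for $f$ and its derivatives, the drift $yf$ and the potentials are therefore bounded. By induction on $n\ge1$, uniformly over the time interval,
$$f'\asymp1-|f|\asymp e^{-2\beta|z|},\qquad |f^{(n)}|\le C_ne^{-2\beta|z|}. \tag{20}$$
The constants may depend on all the parameters.

We use the maximum principle in the following form. Let $r$ be a bounded solution of
$$\partial_\tau r=\tfrac12r''+c_1r'+c_0r+\Sigma\quad(z>0),\qquad r(\tau,0)=0,$$
with bounded $c_0,c_1$. If $r(0,\cdot)$ and $\Sigma$ have a common sign, then $r$ has that sign. The sign is strict for $\tau,z>0$ if that of $\Sigma$ is strict.

*Concavity.* The function $r=f''$ solves $\partial_\tau r=\frac12r''+yfr'+3yf'r$. Hence $f''\le0$ for $z\ge0$.

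*Part (c).* The function $r=\partial_yf$ is bounded by (2), starts from zero, and solves
$$\partial_\tau r=\tfrac12r''+yfr'+yf'r+ff'.$$
The source is positive for $z>0$.

*Part (a).* Put $\omega=(\operatorname{artanh}f)'=f'/(1-f^2)$. By (20), $\omega$ is positive and bounded, with bounded derivatives. It starts from the constant $\beta$ and solves
$$\partial_\tau\omega=\tfrac12\omega''-f(2\omega-y)\,\omega'-(1-f^2)\,\omega^2(\omega-y). \tag{21}$$
While $y$ is constant, this is a linear equation for $\omega-y$ on the whole line, with a non-positive potential. So it preserves $\omega\le\beta$ if $y\le\beta$. This proves (a).

*Membership in $\mathcal C$.* Equation (21) also preserves $\omega\ge y$. In the ordered case this inequality holds initially and survives the downward jumps of $y$. Differentiating (21), the odd function $r=\omega'$ starts from zero and solves an equation of the form above, with
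$$\Sigma=2f(1-f^2)\,\omega^3(\omega-y)\ge0.$$
Hence $\operatorname{artanh}f$ is convex on $[0,\infty)$, and $f\in\mathcal C$.

*Membership in $\mathcal C_+$.* Let $E(z)=\operatorname{erf}(z/\sqrt2)$ and write $f=E(\chi)$. Then
$$\partial_\tau\chi=\tfrac12\chi''-\tfrac12\chi\chi'^2+yf\chi'.$$
So $r=\chi''$ solves
$$\partial_\tau r=\tfrac12r''+(yf-\chi\chi')\,r'+\big(2yf'-\tfrac52\chi'^2-\chi r\big)\,r+yf''\chi'.$$
By (20) and the Mills ratio bound $E'(z)\ge c(1+z)(1-E(z))$, the function $(1+\chi)\chi'$ is bounded for $z\ge0$. Since $r=\chi'(f''/f'+\chi\chi')$, so is $(1+\chi)r$. The coefficients are thus bounded, and the source is non-positive when $y\ge0$.

It remains to check the initial sign. The previous paragraph, with $y=0$, $\tau=1$ and $\beta\to\infty$, shows that $\operatorname{artanh}\circ E$ is convex on $[0,\infty)$. Its inverse $E^{-1}\circ\tanh$ is concave, so $r(0,\cdot)\le0$.

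Therefore $\chi$ is concave on $[0,\infty)$, and $\chi(z)\le\chi'(0)z=\sqrt{\pi/2}\,f'(0)z$. This is the inequality defining $\mathcal C_+$. ∎

## Appendix B: The constant 1/150

Let $g\in\mathcal C_+$ and $a=1/b\ge1$. We must bound $(a-1)\big(1-\tanh u/g(u)\big)$ for $u>0$. Put $w=u/a$.

Pólya's inequality [25], $\operatorname{erf}(\sqrt\pi\,w/2)^2\le1-e^{-w^2}$, gives $g(u)\le\tanh\phi(w)$, where $\phi\ge0$ is defined by $\log\cosh\phi=w^2/2$. Using $r\coth r\le1+r^2/3$,
$$\phi'(w)^2=\frac{w^2}{1-e^{-w^2}}\le1+\frac{w^2}2+\frac{w^4}{12}\le\Big(1+\frac{w^2}{\sqrt{12}}\Big)^2.$$
So $\phi(w)\le w+d$, with $d=w^3/\sqrt{108}$.

If $g(u)>\tanh u$, then
$$1-\frac{\tanh u}{g(u)}\le\log\frac{g(u)}{\tanh u}\le\int_{aw}^{w+d}\frac{2\,dr}{\sinh2r}\le\frac{2\,[d-(a-1)w]}{\sinh2w}.$$
Multiplying by $a-1$ and maximizing over $a$ gives the bound
$$\frac{d^2}{2w\sinh2w}=\frac{w^5}{216\sinh2w}.$$
Keep the first five terms of the series of $\sinh$ and apply the arithmetic–geometric mean inequality:
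$$\sinh r\ge r^5\Big(\frac1{5!}+\frac2{\sqrt{3!\,7!}}+\frac2{\sqrt{9!}}\Big)>0.023\,r^5.$$
Hence $(a-1)(1-\rho)\le(216\cdot32\cdot0.023)^{-1}<1/150$. ∎
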